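# Bound Reused Models with Linear Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

A good pre-trained model should reduce the number of examples that a new task needs. Ye, Zhan, Jiang and Zhou (2018) quantify this with a multi-class generalization bound of the form $C_1/N+C_2\sqrt{\epsilon(W_0)/N}$, where $\epsilon(W_0)$ is the risk of the reused model. We give a short, self-contained proof, which replaces the examples one at a time by random linear functions and then completes a square. No concentration inequality or contraction theorem is quoted. The published statement needs a repair, since we show that its constants are false for small regularization parameters. Under the original hypotheses, we prove the bound with a corrected $C_1$ and a smaller $C_2$. The same proof gives exactly the published constants once the features are put on a suitable scale, and on any scale once the sample is large enough.

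## 1. Introduction

Labels for a new task are often scarce, while models trained on related tasks are easy to obtain. The *learnware* proposal (Zhou, 2016) therefore asks that models be reusable. A basic way to reuse a model $W_0$ is to fit the new data while penalizing the distance to $W_0$. The REFORM framework of Ye et al. (2018) extends this method to changing feature spaces. It is motivated by their Theorem 1, according to which the generalization gap moves from order $1/\sqrt N$ to order $1/N$ as the risk of $W_0$ tends to zero.

Bounds of this kind are usually assembled from symmetrization, a contraction theorem, and Bousquet's form of Talagrand's concentration inequality. The last ingredient has a substantial proof of its own. It also requires a fixed class of models, whereas the class in the theorem depends on the sample.

This paper gives a direct argument. Two elementary lemmas show that the loss on *one* example can be replaced by a random linear function. After $N$ replacements, only a quadratic function remains to be maximized. The dependence of the class on the sample is then handled by averaging over the event on which the bound would fail. The argument needs no entropy method, peeling, or union bound.

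Because of this dependence on the sample, the published constants cannot hold for all parameters, and we give explicit counterexamples. Our theorem keeps the original hypotheses, model class, confidence level and form of the bound, and corrects the coefficient of $1/N$.

After fixing notation, we state the results and prove the theorem. Related work, the counterexamples and a conclusion follow.

## 2. Notations

The sample $\mathcal D=\{\mathbf z_i\}_{i=1}^N$ consists of independent copies of $\mathbf z=(\mathbf x,\mathbf y)$, where $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|_2\le\chi$ and $\mathbf y\in\{-1,1\}^C$. The loss $\ell:\mathbb R^C\to[0,M]$ is $L$-Lipschitz in the Euclidean norm. For a model $W\in\mathbb R^{d\times C}$, put

$$\ell_{\mathbf z}(W)=\ell(W^\top\mathbf x-\mathbf y),\qquad \epsilon(W)=\mathbb E\,\ell_{\mathbf z}(W),\qquad \epsilon_N(W)=\frac1N\sum_{i=1}^N\ell_{\mathbf z_i}(W).$$

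The reused model $W_0$ is fixed, $L,M,\chi,\lambda$ are positive, and $0<\delta<1$. We abbreviate

$$r=\epsilon(W_0),\quad \hat r=\epsilon_N(W_0),\quad t=\log\frac1\delta,\quad G=LC\chi,\quad k=\frac{G}{\sqrt{\lambda N}},\quad v=\sqrt{\frac{2Mt}{N}}.$$

The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the standard basis vectors are $\mathbf e_j$, and $s_+=\max(s,0)$.

## 3. Model Reuse and Its Generalization Bound

We first state the bound for arbitrary parameters, and then explain when the published constants follow.

### 3.1. The Bound for All Parameters

Any minimizer of $\epsilon_N(W)+\lambda\|W-W_0\|_F^2$ does at least as well as $W_0$, so it belongs to

$$\mathcal W=\big\{W:\ \lambda\|W-W_0\|_F^2\le\epsilon_N(W_0),\ \ \epsilon_N(W)\le\epsilon_N(W_0)\big\}.$$

Theorem 1 of Ye et al. (2018) asserts that, with probability at least $1-\delta$,

$$\epsilon(W)\le\epsilon_N(W)+\frac{C_1}{N}+C_2\sqrt{\frac{\epsilon(W_0)}{N}}\qquad\text{for all }W\in\mathcal W,\tag{1}$$

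where

$$C_1=\Big(\frac23+4G\Big)Mt,\qquad C_2=\frac{4G+2}{\sqrt\lambda}+\sqrt{2Mt}.\tag{2}$$

Section 6 shows that this can fail, even if it is read for one fixed $W$ at a time. The following version always holds.

**Theorem 1** *With probability at least $1-\delta$, Eq. 1 holds with $C_1,C_2$ replaced by*

$$C_1'=3Mt+2G\sqrt{\frac{2Mt}{\lambda}},\qquad C_2'=\frac{2G}{\sqrt\lambda}+\sqrt{2Mt}.$$

Thus the conclusion drawn by Ye et al. stands: a reused model with risk $\mathcal O(1/N)$ yields a gap of $\mathcal O(1/N)$. We always have $C_2'<C_2$. The factor $\lambda^{-1/2}$ in $C_1'$ accounts for samples on which $W_0$ does unusually badly, since these enlarge $\mathcal W$.

### 3.2. The Published Constants

**Corollary 1** *With probability at least $1-\delta$, Eq. 1 holds with exactly the constants of Eq. 2 in each of the following cases:*

*(i) $\lambda M\ge1$ and $LC\chi\ge3/2$, with $N$ and $\delta$ arbitrary;*

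*(ii) $N\epsilon(W_0)\ge2Mt\max\{1,\lambda Mt\}$, or $\epsilon(W_0)=0$;*

*(iii) all parameters are arbitrary, and $\epsilon$ replaces $\epsilon_N$ throughout the definition of $\mathcal W$.*

The corollary is bookkeeping on top of the proof of Theorem 1, and is verified in the supplementary material below.

Condition (i) is a choice of units. The substitution $(\mathbf x,W,W_0,\lambda)\mapsto(s\mathbf x,W/s,W_0/s,s^2\lambda)$ preserves all risks, membership in $\mathcal W$, and the constants $C_1',C_2'$. It changes $C_1,C_2$, and it makes (i) true for large $s$. Condition (ii) covers every fixed task, in any units, once $N$ is large.

## 4. Proof with Linear Replacement

We treat one example, then the whole sample, and finally the random class $\mathcal W$.

An unmarked $\max$ is taken over all $W\in\mathbb R^{d\times C}$. Call a function $A$ *admissible* if it is continuous and $A(W)\le a-a'\|W\|_F^2$ for some $a$ and some $a'>0$. Adding an affine or a bounded continuous function preserves admissibility, so all the maxima below exist.

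### 4.1. Replace One Example

The first lemma bounds an exponential moment by a plain expectation.

**Lemma 1** *For admissible $A$ and $\theta>0$,*

$$\log\mathbb E\exp\max\Big(A-\theta\ell_{\mathbf z}-\frac{\theta^2M}{2}\epsilon\Big)\le\mathbb E\max(A-\theta\ell_{\mathbf z}).$$

*Proof.* Let $B=B(\mathbf z)=\max(A-\theta\ell_{\mathbf z})$, a bounded random variable. The function $\varphi(s)=e^{-s}-1+s$ is increasing on $[0,\infty)$, where it is at most $s^2/2$. For real $b$, define

$$h(b)=b-\mathbb E\,\varphi\big((b-B)_+\big),\qquad m(b)=\mathbb E\min(b,B).$$

Then $h'(b)=\mathbb E\,e^{-(b-B)_+}>0$ and $h=m+1-h'$. Also, $m'(b)=\mathbb P(B>b)$ almost everywhere. Since $se^{1-s}\le1$ for all $s$,

$$\mathbb E\,e^{h(B)}=\int_{\mathbb R}\mathbb P(B>b)\,h'(b)e^{h(b)}\,db=\int_{\mathbb R}m'e^{m}\cdot h'e^{1-h'}\le\int_{\mathbb R}m'e^m=e^{\mathbb EB}.$$

It remains to bound the maximum on the left of the lemma by $h(B(\mathbf z))$. Fix $W$ and $\mathbf z$, and let $b=A(W)-\theta\ell_{\mathbf z}(W)$, so that $b\le B(\mathbf z)$ and $b\le A(W)$. For every $\mathbf z'$, the definition of $B$ and the nonnegativity of the loss give $(b-B(\mathbf z'))_+\le\theta\ell_{\mathbf z'}(W)$. Hence

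$$\mathbb E\,\varphi\big((b-B)_+\big)\le\frac{\theta^2}{2}\,\mathbb E\,\ell_{\mathbf z'}(W)^2\le\frac{\theta^2M}{2}\epsilon(W).$$

Therefore $b-\frac{\theta^2M}{2}\epsilon(W)\le h(b)\le h(B(\mathbf z))$. ∎

The second lemma makes the loss linear. Take a uniform sign $\sigma$ and a uniform index $j\in\{1,\dots,C\}$, independent of each other and of $\mathbf z$. Set

$$\Xi=2LC\,\sigma\,\mathbf x\mathbf e_j^\top,\qquad \xi(W)=\langle\Xi,W-W_0\rangle.$$

The matrices $\Xi$ and $-\Xi$ have the same law, $\|\Xi\|_F\le2G$, and

$$2\ell_{\mathbf z}(W)-2\ell_{\mathbf z}(W')\le2L\|(W-W')^\top\mathbf x\|_1=\mathbb E_{\sigma,j}\,|\langle\Xi,W-W'\rangle|.\tag{3}$$

**Lemma 2** *For admissible $A$, we have $\mathbb E\max(A+\epsilon-\ell_{\mathbf z})\le\mathbb E\max(A+\xi)$.*

*Proof.* We split the maximum, use $\max(A+2\epsilon)\le\mathbb E\max(A+2\ell_{\mathbf z})$, and apply Eq. 3:

$$\begin{aligned}
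2\,\mathbb E\max(A+\epsilon-\ell_{\mathbf z})
&\le\max(A+2\epsilon)+\mathbb E\max(A-2\ell_{\mathbf z})\\
&\le\mathbb E\max_{W,W'}\big[A(W)+A(W')+2\ell_{\mathbf z}(W)-2\ell_{\mathbf z}(W')\big]\\
&\le\mathbb E\max_{W,W'}\big[A(W)+A(W')+|\xi(W)-\xi(W')|\big].
\end{aligned}$$

The absolute value can be dropped, because $W$ and $W'$ can be exchanged. The last line is then $\mathbb E\max(A+\xi)+\mathbb E\max(A-\xi)=2\,\mathbb E\max(A+\xi)$. ∎

### 4.2. Replace All Examples

**Lemma 3** *For all $\theta,\beta>0$,*

$$\mathbb E\exp\Big(N\theta\max_W\Big[\epsilon(W)-\epsilon_N(W)-\frac{\theta M}{2}\epsilon(W)-\beta\lambda\|W-W_0\|_F^2-\frac{k^2}{\beta}\Big]\Big)\le1.$$

*Proof.* Put $f_{\mathbf z}=\theta(\epsilon-\ell_{\mathbf z})-\frac{\theta^2M}{2}\epsilon$. Let $(\Xi_i,\xi_i)$ be independent copies of $(\Xi,\xi)$, independent of the sample. We claim that for every admissible $A$,

$$\log\mathbb E\exp\max\Big(A+\sum_{i\le n}f_{\mathbf z_i}\Big)\le\mathbb E\max\Big(A+\theta\sum_{i\le n}\xi_i\Big).\tag{4}$$

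For $n=1$, apply Lemma 1 to $A+\theta\epsilon$ and then Lemma 2 to $A/\theta$.

To pass from $n$ to $n+1$, write $\mathbf z=\mathbf z_{n+1}$, $H=\max(A+\theta\sum_{i\le n}\xi_i+f_{\mathbf z})$ and $c=\log\mathbb E_{\mathbf z}e^H$. The induction hypothesis for $A+f_{\mathbf z}$, followed by Jensen's inequality, gives

$$\mathbb E\exp\max\Big(A+\sum_{i\le n+1}f_{\mathbf z_i}\Big)\le\mathbb E_{\mathbf z}e^{\mathbb E_\xi H}\le e^{\mathbb E_\xi c}\,\mathbb E_\xi\mathbb E_{\mathbf z}e^{H-c}=e^{\mathbb E_\xi c}.$$

Bounding $c$ by the case $n=1$ completes the induction.

Now take $n=N$ and $A(W)=-N\theta\beta\lambda\|W-W_0\|_F^2$. The $\Xi_i$ are independent and centered. Completing the square shows that the right side of Eq. 4 equals

$$\frac{\theta\,\mathbb E\|\sum_i\Xi_i\|_F^2}{4N\beta\lambda}=\frac{\theta\,\mathbb E\|\Xi\|_F^2}{4\beta\lambda}\le\frac{\theta G^2}{\beta\lambda}=\frac{N\theta k^2}{\beta}.\qquad∎$$

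### 4.3. Average over the Failure Event

*Proof of Theorem 1.* Let $Z=\max_{W\in\mathcal W}[\epsilon(W)-\epsilon_N(W)]$. The set $\mathcal W$ contains $W_0$, lies in a fixed ball, and is defined by non-strict inequalities continuous in $(W,\mathcal D)$. So the maximum is attained, and $Z$ is bounded and upper semicontinuous in $\mathcal D$, hence measurable.

Fix any event $F$ with $\mathbb P(F)\ge\delta$, and set

$$g=\mathbb E[Z\mid F],\qquad q=\mathbb E[\hat r\mid F].$$

For a bounded random variable $X$, Jensen's inequality gives

$$\mathbb E\,e^X\le1\quad\Longrightarrow\quad\mathbb E[X\mid F]\le\log\mathbb E[e^X\mid F]\le t.\tag{5}$$

We use this once for $g$ and once for $q$.

A model $W\in\mathcal W$ attaining $Z$ satisfies $0\le\epsilon(W)\le\hat r+Z$ and $\lambda\|W-W_0\|_F^2\le\hat r$. By Lemma 3 and Eq. 5,

$$g\le\frac{\theta M}{2}(q+g)+\frac{t}{N\theta}+\beta q+\frac{k^2}{\beta}\qquad\text{for all }\theta,\beta>0.$$

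Nothing here is random, so we may optimize $\theta$ and $\beta$ to get $g\le v\sqrt{q+g}+2k\sqrt q$. Adding $q$ to both sides gives a quadratic inequality in $\sqrt{q+g}$, which implies $\sqrt{q+g}\le v+\sqrt{q+2k\sqrt q}$. Hence

$$g\le2k\sqrt q+v\sqrt{q+2k\sqrt q}+v^2.\tag{6}$$

Next let $0<s<1$. Convexity of the exponential and $e^{2s}\le\frac{1+s}{1-s}$ give

$$\mathbb E\,e^{2s\ell_{\mathbf z}(W_0)/M}\le1+(e^{2s}-1)\frac rM\le\exp\frac{2sr}{(1-s)M}.$$

By independence, Eq. 5 applies to $X=\frac{2sN}{M}\big(\hat r-\frac{r}{1-s}\big)$, and yields $q\le\frac{r}{1-s}+\frac{v^2}{4s}$. Optimizing $s$ gives

$$\sqrt q\le\sqrt r+v/2.\tag{7}$$

Since $\sqrt{q+2k\sqrt q}\le\sqrt q+k$, Eq. 6 and Eq. 7 imply

$$g\le(2k+v)\sqrt r+2kv+\tfrac32v^2=C_2'\sqrt{\frac rN}+\frac{C_1'}{N}.$$

If $Z$ exceeded the right side with probability at least $\delta$, taking that event as $F$ would be a contradiction. ∎

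## 5. Related Work

Kuzborskij & Orabona (2017) study generalization bounds governed by the risk of a source hypothesis, for smooth losses. They combine Rademacher complexity with the inequality of Bousquet (2002). Ye et al. (2018) state the multi-class Lipschitz bound considered here, and Zhao et al. (2018) adapt the approach of Kuzborskij and Orabona to Lipschitz losses under concept drift. The proof of Ye et al. is in a separate supplement that we could not consult. Our comparison of methods therefore refers to this line of work as a whole, and our counterexamples concern the statement in their paper.

The devices in Section 4 have earlier sources. Lemma 1 is a one-sided inequality of the infimum-convolution type that Samson (2007), following Maurey (1991) and Talagrand (1996), developed for suprema of empirical processes; see also Gozlan et al. (2017). Proving such an inequality in one coordinate and then inducting is their method. Lemma 2 merges symmetrization with the one-coordinate contraction step of Ledoux & Talagrand (1991) and Maurer (2016).

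Replacing constraints by negative terms inside a maximum is the offset idea of Liang et al. (2015). Kanade et al. (2022) prove an exponential moment bound for offset processes, close in purpose to Lemma 3, using an exponential Efron–Stein inequality. Conditioning on a rare event is familiar from Marton (1996), and Steinke & Ullman (2017) similarly derive tail bounds from expectations. Our contribution is the short direct combination of these ideas, together with the corrected statement.

## 6. Counterexamples

We refute the constants of Eq. 2 under both readings of the quantifiers, using one family of tasks.

Take $C=2$, $L=M=1$, $\ell(\mathbf u)=\min\{1,\|\mathbf u\|_2\}$ and $\mathbf a=(1,-1)^\top$. Index the features by $0,1,\dots,2n$. Draw an index $I$ that equals $0$ with probability $r$ and is otherwise uniform on $\{1,\dots,2n\}$. With an independent uniform sign $\sigma$, set $(\mathbf x,\mathbf y)=(\sigma\chi\mathbf e_I,\sigma\mathbf a)$. In particular, the instances are centered.

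Let row $0$ of $W_0$ be zero, and let every other row be $\mathbf a^\top/\chi$. For an $n$-element set $J\subset\{1,\dots,2n\}$, obtain $W_J$ from $W_0$ by setting the rows in $J$ to zero. The losses of $W_0$ and $W_J$ are the indicators of $I=0$ and $I\in J\cup\{0\}$, respectively. Thus

$$\epsilon(W_0)=r,\qquad\epsilon(W_J)=\frac{1+r}{2},\qquad\|W_J-W_0\|_F^2=\frac{2n}{\chi^2}.$$

Choose $\lambda=\chi^2/(2nN)$. If the sample contains index $0$ exactly once and contains no index from $J$, then both empirical risks equal $1/N$, and

$$W_J\in\mathcal W,\qquad\epsilon(W_J)-\epsilon_N(W_J)\ge\frac12-\frac1N.\tag{8}$$

### 6.1. All Models at Once

Let $n=N$, $\chi=1$, $\delta=10^{-4}$ and $r=2\delta/N$. Index $0$ occurs exactly once with probability

$$Nr(1-r)^{N-1}\ge2\delta(1-2\delta)>\delta.$$

At least $N$ of the other indices are unseen, so Eq. 8 then holds for some $J$. As $N\to\infty$, however, $C_1/N\to0$ and $C_2\sqrt{r/N}\to20\sqrt\delta=0.2$. For large $N$, Eq. 1 therefore fails with probability greater than $\delta$.

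It still fails if $C_1$ is raised to $N/4=1/(4\sqrt{2\lambda})$. So the order $\lambda^{-1/2}$ in $C_1'$ is necessary.

### 6.2. One Fixed Model

A weaker reading asks only that, for each fixed $W$, the event "$W\in\mathcal W$ and $W$ violates the bound" has probability at most $\delta$.

Let $n=1$, $J=\{1\}$, $\chi=10^{-3}$, $r=e^{-N/100}$ and $\delta=e^{-0.71N}$. Eq. 8 holds for the fixed model $W_J$ with probability at least

$$Nr\Big(\frac{1-r}{2}\Big)^{N-1}=e^{-(0.01+\log2+o(1))N}.$$

This exceeds $\delta$ for large $N$, since $0.01+\log 2<0.704$. Yet $C_1/N=0.71\,(2/3+0.008)<0.48$ and $C_2\sqrt{r/N}\to0$, so this reading fails too.

## 7. Conclusion

The model reuse bound follows from a one-example replacement inequality, an induction, and an average over the failure event. The proof covers the original sample-dependent class for all parameters, with a smaller coefficient of $\sqrt{\epsilon(W_0)/N}$ and a necessary correction to the coefficient of $1/N$. The published constants hold under the conditions of Corollary 1. These conditions are sufficient, and we have not determined the exact range of parameters in which those constants are valid.

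## Supplementary Material: Proof of Corollary 1

**Case (i), $\delta\le1/4$.** Here $\lambda Mt\ge\log4$. Since $G\ge3/2$,

$$C_1'=\Big(3+G\sqrt{\frac{8}{\lambda Mt}}\Big)Mt\le(3+2.41\,G)Mt\le C_1.$$

As $C_2'<C_2$, Theorem 1 gives the claim.

**Case (i), $\delta>1/4$.** In Section 4.3 we now also have $q\le r/\mathbb P(F)\le4r$. Eq. 6 and Eq. 7 give

$$g\le4k\sqrt r+v\sqrt q+2v\sqrt{k\sqrt r}+v^2\le(4k+v)\sqrt r+\tfrac32v^2+2v\sqrt{k\sqrt r}.$$

By the arithmetic–geometric mean inequality, the last term is at most $Gv^2/2+2k\sqrt r/G$. Hence

$$g\le C_2\sqrt{\frac rN}+\frac{(3+G)Mt}{N}\le C_2\sqrt{\frac rN}+\frac{C_1}{N}.$$

Taking $F$ to be the failure event finishes the argument as before.

**Case (ii).** If $r=0$, then almost surely $\hat r=0$, $\mathcal W=\{W_0\}$ and $Z=0$. Otherwise, the assumption gives

$$(C_2-C_2')\sqrt{Nr}=(2G+2)\sqrt{\frac{Nr}{\lambda}}\ge2G\sqrt{\frac{2Mt}{\lambda}}+2\sqrt2\,Mt\ge C_1'-C_1.$$

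So the bound of Theorem 1 is at most the published one.

**Case (iii).** Define $Z$ and $g$ using the modified class. A maximizer satisfies $\epsilon(W)\le r$ and $\lambda\|W-W_0\|_F^2\le r$. Lemma 3 and Eq. 5 give

$$g\le\frac{\theta Mr}{2}+\frac{t}{N\theta}+\beta r+\frac{k^2}{\beta}\qquad\text{for all }\theta,\beta>0.$$

Optimizing yields $g\le(v+2k)\sqrt r=C_2'\sqrt{r/N}$. Taking $F$ to be the failure event proves Eq. 1, in this case even with $C_1=0$. ∎
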